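\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{enumitem}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\setlist[enumerate,1]{label=\roman*),ref=\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Kearns--Saul inequality for Lipschitz functions of Ising ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
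We consider finite Ising models with ferromagnetic pair interactions and non-negative external fields. We show that, among all functions with prescribed bounded differences, a linear function has the largest centred exponential moment. It follows that, in a positive field, the Kearns--Saul inequality holds for all Lipschitz functions, on every graph and at every temperature, and that equality is attained. For a uniform field this determines the optimal constants in the Gaussian concentration bound and in Marton's transportation inequality.
\end{abstract}

\maketitle

\section{Introduction and main results}
Let $\sigma$ be a random sign with $\Prb(\sigma=\pm1)$ proportional to $\ee^{\pm h}$, where $h>0$, and let $m=\tanh h$ be its mean. The inequality of Kearns and Saul \cite{KS}, proved in \cite{BHT,BK,BM}, can be written as
\begin{equation}
\label{eq-KS}
\E\ee^{c(\sigma-m)}\leq\exp\left[\frac{m}{2h}c^2\right],\quad c\in\R.
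\end{equation}
Equality holds at $c=-2h$, so that $m/h$ is the optimal sub-Gaussian variance proxy of $\sigma$. Schlemm \cite{Sch} found an analogous inequality for the sum of two independent Bernoulli variables, valid when the parameters lie in a certain region, and three-point distributions are treated further in \cite{AMA}.

The sum of two independent Bernoulli variables has the same law as the number of negative spins in a pair with a common field $h$ and a non-positive coupling. In these coordinates Schlemm's constant is again the mean spin divided by the field. In this paper we reverse the sign of the coupling. The same formula then turns out to be exact for any number of spins, for interactions of any strength, and for all Lipschitz functions in place of the sum.

By a \emph{ferromagnet} we mean a probability measure on $\{-1,1\}^n$ of the form
\begin{equation}
\label{eq-ising}
\mu(\sigma)=\exp\Big[\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i-\psi(h)\Big],\qquad J_{ij}\geq0,\quad h_i\geq0.
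\end{equation}
We write $\E$ for its expectation and put $m_i=\E\sigma_i$. For $c\in[0,\infty)^n$, a function $F$ is called \emph{$c$-Lipschitz} if
\begin{equation*}
|F(\sigma)-F(\sigma')|\leq\sum_ic_i|\sigma_i-\sigma_i'|,\qquad\sigma,\sigma'\in\{-1,1\}^n.
\end{equation*}
The basic example is $L(\sigma)=\sum_ic_i\sigma_i$. Our main result says that $-L$ is extremal.

\begin{theorem}
\label{thm-comparison}
For every ferromagnet and every $c$-Lipschitz function $F$,
\begin{equation}
\label{eq-comparison}
\E\ee^{F-\E F}\leq\E\ee^{-(L-\E L)}.
\end{equation}
\end{theorem}

The right side of \eqref{eq-comparison} is, up to its centring, a ratio of partition functions. Estimating it gives the following extension of \eqref{eq-KS}.

\begin{theorem}
\label{thm-KS}
Let $\mu$ be a ferromagnet and let $F$ be $c$-Lipschitz.
\begin{enumerate}
\item If all $h_i$ are positive, then
\begin{equation}
\label{eq-KSnew}
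\E\ee^{F-\E F}\leq\exp\Big[\sum_i\frac{m_i}{2h_i}c_i^2\Big].
\end{equation}
Equality holds for $c=2h$ and $F=-L$, whatever the couplings $J_{ij}$.
\item If all $h_i$ vanish, then $\E\ee^{F-\E F}\leq\exp\big[\frac12\sum_{i,j}c_ic_j\E\sigma_i\sigma_j\big]$.
\end{enumerate}
\end{theorem}

For independent spins these theorems follow from the one-spin case by tensorisation; see \cite{BHT}. For linear functions, part ii) of Theorem~\ref{thm-KS} is Newman's Gaussian inequality \cite{New75}, and part i) is a short consequence of the GHS inequality \cite{GHS}. The second-order term of \eqref{eq-comparison} says that $F$ has no larger variance than $L$, which is also due to Newman \cite{New80}.

Gaussian concentration for non-linear functions of dependent spins has mostly been derived from contraction or mixing conditions \cite{Mar,Kul,CCKR}; see \cite{CCR} for an overview and applications. Recently Chazottes, Gallo and Takahashi \cite{CGT} used finitary codings to establish it for the zero-field nearest-neighbour model on $\Z^d$ at all temperatures above the critical one. These methods do not identify the best constant or the extremal function. Our theorems do both, and they need no mixing assumption.

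We record two consequences. Let $N$ be the number of negative spins, $H$ the relative entropy, and $W$ the Wasserstein distance associated with the Hamming metric.

\begin{corollary}
\label{cor-hamming}
Let $0<p<1/2$ and let $\mu$ be a ferromagnet with $h_i=\frac12\log[(1-p)/p]$ for all $i$. If $F$ is $1$-Lipschitz for the Hamming metric, then
\begin{equation}
\label{eq-hamming}
\E\ee^{t(F-\E F)}\leq\exp\left[\frac{n-2\E N}{4\log[(1-p)/p]}t^2\right],\quad t\in\R,
\end{equation}
with equality for $F=N$ and $t=2\log[(1-p)/p]$. Moreover, every probability measure $\nu$ satisfies
\begin{equation}
\label{eq-transport}
W(\nu,\mu)^2\leq\frac{n-2\E N}{\log[(1-p)/p]}H(\nu\,|\,\mu),
\end{equation}
with equality when $\nu$ is the law of $-\sigma$.
\end{corollary}
\begin{proof}
Put $M=\sum_im_i=n-2\E N$. The first assertion is \eqref{eq-KSnew} with $c_i=|t|/2$. As in \cite{BG}, Kantorovich duality and the inequality $\nu(tF)\leq H(\nu\,|\,\mu)+\log\E\ee^{tF}$ turn \eqref{eq-hamming} into \eqref{eq-transport} after optimisation over $t$. For the law $\nu$ of $-\sigma$ we have $H(\nu\,|\,\mu)=M\log[(1-p)/p]$ and $W(\nu,\mu)\geq\nu(N)-\mu(N)=M$.
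\end{proof}

For a function $F$ on $\{-1,1\}^{\Z^d}$, let $\delta_xF$ be the largest change in $F$ caused by flipping the spin at $x$.

\begin{corollary}
\label{cor-lattice}
Let the couplings $J_{xy}\geq0$ on $\Z^d$ be translation invariant and summable, and let $\mu$ be the infinite-volume state with free boundary conditions in a uniform field $h\geq0$. The least $\kappa\in[0,\infty]$ such that
\begin{equation*}
\E\ee^{F-\E F}\leq\exp\Big[\kappa\sum_x(\delta_xF)^2\Big]
\end{equation*}
for all local functions $F$ equals $\E\sigma_0/(8h)$ if $h>0$, and $\frac18\sum_x\E\sigma_0\sigma_x$ if $h=0$.
\end{corollary}
\begin{proof}
For the upper bounds, pass to the limit in Theorem~\ref{thm-KS} with $c_x=\delta_xF/2$, using $2c_xc_y\leq c_x^2+c_y^2$ if $h=0$. For the lower bounds, let $S$ be the sum of the spins in a large box $B$. If $h=0$, take $F=tS$ and let $t\to0$ to find $\E S^2\leq8\kappa|B|$. If $h>0$, take $F=-2hS$. Flipping all spins in $B$ changes the interaction energy by $o(|B|)$, so $\log\E\ee^F=o(|B|)$. Therefore $2h|B|\E\sigma_0+o(|B|)\leq16\kappa h^2|B|$. Now let $B$ increase to $\Z^d$.
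\end{proof}

To prove Theorem~\ref{thm-comparison} we fix $F$ and vary the ferromagnet. Once the mean of $F+L$ is prescribed, \eqref{eq-comparison} is linear in the measure. Among any three couplings at a vertex, two can be moved in opposite directions without changing that mean, and the second-order effect of this move is undone by a new ferromagnetic coupling. A worst counterexample therefore has all degrees at most two. Such graphs are then ruled out by estimates involving only one or two spins. The scheme is inspired by the localisation lemma of Lov\'asz and Simonovits \cite{LS}. A related reduction to extremal external fields is used by Ding, Song and Sun \cite{DSS}.

The sign condition on the couplings cannot simply be dropped. By \cite[Lemma 3.1]{Sch}, part ii) of Theorem~\ref{thm-KS} fails for the sum of two spins with a sufficiently negative coupling. We leave two questions open.

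\begin{problem}
For which symmetric single-spin distributions does \eqref{eq-comparison} hold for all ferromagnetic pair interactions and non-negative fields? Do they include the Poisson-binomial laws with parameters $p$ and $1-p$, where $p(1-p)\geq1/6$?
\end{problem}

\begin{problem}
Is there an analogue of Theorem~\ref{thm-comparison} for the XY and Heisenberg models?
\end{problem}

\section{Proof for linear functions}
In this section we deduce Theorem~\ref{thm-KS} from Theorem~\ref{thm-comparison}. Throughout the paper we use three classical facts about the measures \eqref{eq-ising}.
\begin{itemize}
\item \emph{Griffiths' inequalities} \cite{Gri,KeS}: every moment $\E\prod_{i\in A}\sigma_i$ is non-negative, and non-decreasing in each $J_{ij}\geq0$ and each $h_i\geq0$.
\item \emph{The FKG inequality} \cite{FKG}: any two increasing functions have non-negative covariance.
\item \emph{The GHS inequality} \cite{GHS}: all third partial derivatives of $\psi$ are non-positive on $[0,\infty)^n$.
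\end{itemize}

The next lemma generalises the concavity of $y\mapsto\log\cosh\sqrt y$, which underlies the variational bound of Jaakkola and Jordan \cite{JJ}.

\begin{lemma}
\label{lemma-concave}
The function $y\mapsto\psi(\sqrt{y_1},\ldots,\sqrt{y_n})$ is concave on $[0,\infty)^n$.
\end{lemma}
\begin{proof}
Let $h\in(0,\infty)^n$ and $\chi_{ij}=\partial_i\partial_j\psi\geq0$. By the GHS inequality,
\begin{equation*}
m_i=\int_0^1\sum_j\chi_{ij}(sh)h_j\,\dd s\geq\sum_j\chi_{ij}(h)h_j.
\end{equation*}
Since $2x_ix_j\leq x_i^2h_j/h_i+x_j^2h_i/h_j$, it follows that $\sum_{i,j}\chi_{ij}(h)x_ix_j\leq\sum_ix_i^2m_i/h_i$ for all $x\in\R^n$. The Hessian at $y=(h_i^2)_i$ has entries $(\chi_{ij}-\mathbf 1_{i=j}m_i/h_i)/(4h_ih_j)$ and is thus negative semi-definite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-KS}, given Theorem~\ref{thm-comparison}]
The logarithm of the right side of \eqref{eq-comparison} is
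\begin{equation}
\label{eq-linear}
\psi(h-c)-\psi(h)+\sum_ic_im_i.
\end{equation}
Expanding $\prod_i(\cosh x_i+\sigma_i\sinh x_i)$ and using Griffiths' first inequality in zero field, we see that $\psi(x)\leq\psi(|x_1|,\ldots,|x_n|)$ for all $x\in\R^n$. If all $h_i$ are positive, Lemma~\ref{lemma-concave} therefore gives
\begin{equation*}
\psi(h-c)\leq\psi(h)+\sum_i\frac{m_i}{2h_i}\left[(h_i-c_i)^2-h_i^2\right],
\end{equation*}
with equality for $c=2h$ because $\psi$ is even. Substituting this in \eqref{eq-linear} proves i). If $h=0$, then \eqref{eq-linear} equals $\psi(c)-\psi(0)$, and ii) follows from Taylor's formula and the GHS inequality.
\end{proof}

\section{Estimates for two spins}
\label{sec-two}
This section contains the elementary inequalities which will be used to exclude cycles. Fix $\theta\in(0,1)$ and $c,c'>0$, and put
\begin{equation*}
C=c+c',\quad t=\tanh c,\quad t'=\tanh c',\quad w=\frac{1+\theta}2,\quad\bar w=\frac{1-\theta}2,\quad b=\theta tt',\quad\tau=\frac{\theta(t+t')}{1+b}.
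\end{equation*}
Let $(X,X')$ be a pair of signs with distribution $(1+\theta xx')/4$, so that
\begin{equation*}
Z:=\E\ee^{cX+c'X'}=w\cosh C+\bar w\cosh(c-c')=(1+b)\cosh c\cosh c'.
\end{equation*}
Let $\xi$ be a finitely valued random variable independent of $(X,X')$, and let $S$ and $S'$ be signs of mean zero which are functions of $\xi$. Given $\xi$, let $Y$ and $Y'$ be independent signs with means $\theta S$ and $\theta S'$. Thus $X$ and $X'$ are coupled to each other, whereas $Y$ and $Y'$ are coupled to the environment $\xi$.

Let $F(x,x',\xi)$ be $(c,c')$-Lipschitz in its first two arguments, and define
\begin{equation}
\label{eq-Ddelta}
f(x,x')=\E F(x,x',\xi),\qquad D=\log Z-\log\E\ee^{f-\E f},\qquad\delta=\E f-\E F(Y,Y',\xi).
\end{equation}
Inside expectations, $f$ stands for $f(X,X')$. We need two lower bounds for $D$ in terms of $\delta$, which are given in Lemmas~\ref{lemma-first} and~\ref{lemma-second}.

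\begin{lemma}
\label{lemma-first}
If $0\leq g\leq\delta$, then $\ee^{g-D}\leq1+g$.
\end{lemma}
\begin{proof}
By symmetry we may assume that $c\geq c'$. Put
\begin{equation*}
f_1(x)=\E\left[F(x,Y',\xi)-F(Y,Y',\xi)\right],\qquad f_2(x,x')=\E\left[F(x,x',\xi)-F(x,Y',\xi)\right].
\end{equation*}
Then $f_1+f_2=f-\E f+\delta$. Since $\E|x-Y|=\E|x'-Y'|=1$, we have $|f_1|\leq c$ and $|f_2|\leq c'$. Moreover, $f_2(x,x')=\E[A(x,\xi)(x'-Y')]$ for some function $A$ with $|A|\leq c'$. Hence
\begin{equation*}
\big|\E[f_2\mid X=x]\big|=\theta\,\big|\E[A(x,\xi)(x-S')]\big|\leq\theta c'.
\end{equation*}
If $\E f_1<0$, we replace $f_1$ by $f_1-\E f_1$, which is still bounded by $c$ because $X$ is uniform. In either case
\begin{equation*}
f_1+f_2=f-\E f+g^*\ \text{ with }g^*\geq\delta,\qquad\E f_1\geq0,\qquad\E f_1f_2\leq\theta cc'.
\end{equation*}
Convexity gives $\ee^z\leq(1+zt/c)\cosh c$ for $|z|\leq c$, and likewise for $c'$. As $t/c\leq t'/c'\leq1$, we obtain
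\begin{equation*}
\frac{\E\ee^{f_1+f_2}}{\cosh c\cosh c'}\leq1+\frac tc\E f_1+\frac{t'}{c'}\E f_2+b\leq1+\frac{t'}{c'}g^*+b\leq(1+b)(1+g^*).
\end{equation*}
This says that $\ee^{-D}\leq(1+g^*)\ee^{-g^*}$. The claim follows because $(1+z)\ee^{-z}$ decreases on $[0,\infty)$.
\end{proof}

Write $f=\mathrm{const}+ax+a'x'+\kappa xx'$, and put $U=|a+a'|$ and $U'=|a-a'|$. The Lipschitz condition on $f$ reads $|a|+|\kappa|\leq c$ and $|a'|+|\kappa|\leq c'$. Both $\delta$ and $D$ are controlled by $U$.

\begin{lemma}
\label{lemma-U}
We have $|\delta|\leq w(C-U)$ and $1-\ee^{-D}\geq\theta w(\cosh C-\cosh U)/Z$.
\end{lemma}
\begin{proof}
Choose $\varepsilon=\pm1$ with $\varepsilon(a+a')=U$. For each $\xi$, the function $Q=cx+c'x'-\varepsilon F$ is increasing in $(x,x')$. It is therefore a constant plus a non-negative combination of the indicators of the sets
\begin{equation*}
\{x=1\},\quad\{x'=1\},\quad\{x=x'=1\},\quad\{x=x'=-1\}^{\mathrm c},
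\end{equation*}
with coefficients that add up to $Q(1,1,\xi)-Q(-1,-1,\xi)$. This sum has mean $2(C-U)$. Given $\xi$, the probabilities of any one of the four sets under $(X,X')$ and under $(Y,Y')$ differ by at most $w/2$. Indeed, for the first two sets the difference is $\theta/2$, and the points $\pm(1,1)$ have probability $w/2$ under the first law and at most $w$ under the second. Since $cx+c'x'$ has unconditional mean zero under both laws, the first claim follows.

The second claim is equivalent to
\begin{equation}
\label{eq-twospin}
w\ee^{2\bar w\kappa}\cosh U+\bar w\ee^{-2w\kappa}\cosh U'-\theta w\cosh U\leq\bar w\left[2w\cosh C+\cosh(c-c')\right].
\end{equation}
The bracket equals $\theta\cosh C+2\cosh c\cosh c'$, which increases with $c$ and $c'$. We may thus take $c=|a|+|\kappa|$ and $c'=|a'|+|\kappa|$. With $u_+=\max(U,U')$ and $u_-=\min(U,U')$, this means that $C=u_++2|\kappa|$ and $|c-c'|=u_-$. By convexity, $\ee^{2\bar w\kappa}\leq w+\bar w\ee^{2\kappa}$ and $\ee^{-2w\kappa}\leq\bar w+w\ee^{-2\kappa}$. As $w-\theta=\bar w$, the left side of \eqref{eq-twospin}, divided by $\bar w$, is at most
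\begin{align*}
&w\cosh U+\bar w\cosh U'+w\left(\ee^{2\kappa}\cosh U+\ee^{-2\kappa}\cosh U'\right)\\
&\qquad\leq w\cosh u_++\bar w\cosh u_-+w\left(\ee^{2|\kappa|}\cosh u_++\ee^{-2|\kappa|}\cosh u_-\right)\\
&\qquad=\cosh u_-+w\left[2\cosh2\kappa\cosh u_++\left(1-\ee^{-2|\kappa|}\right)(\cosh u_+-\cosh u_-)\right].
\end{align*}
Since $1-\ee^{-2|\kappa|}\leq2\sinh2|\kappa|$ and $\cosh u_+-\cosh u_-\leq\sinh u_+$, the last bracket is at most $2\cosh C$.
\end{proof}

\begin{lemma}
\label{lemma-second}
If $g\geq0$, $0\leq y\leq b/(1+b)$ and $g+2y\leq|\delta|$, then
\begin{equation*}
\ee^{g+D}\geq1+kg,\qquad\text{where }k=\frac{1+\tau}{1-y}.
\end{equation*}
\end{lemma}
\begin{proof}
The function $(1+kg)\ee^{-g}$ decreases once $kg\geq k-1$, so we may assume that $kg\leq k-1$. We also note that $2y\leq\tau$, because $2tt'\leq t+t'$.

Let $\lambda=\theta\cosh C/Z=\theta(1+tt')/(1+b)$. Then $\lambda\leq w$, since this is equivalent to $(1-\theta)(1-b)\geq0$. Consider the increasing concave function
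\begin{equation*}
\phi(z)=\lambda w\left[1-\frac{\cosh(C-z/w)}{\cosh C}\right],\qquad0\leq z\leq wC,
\end{equation*}
and put $A=\phi(g+2y)$. Lemma~\ref{lemma-U} shows that $\ee^{-D}\leq1-A$. We use three properties of $\phi$:
\begin{equation}
\label{eq-phi}
\phi(z)\geq\tau z-\frac{z^2}2,\qquad\phi'(z)\geq\tau\left[1-\frac{\phi(z)}{\phi(wC)}\right],\qquad\phi(wC)\geq\frac y{1-y}.
\end{equation}
The first holds because $\phi(0)=0$, $\phi'(0)=\tau$ and $\phi''\geq-1$. The second is the inequality $\sinh v/\sinh C\geq(\cosh v-1)/(\cosh C-1)$ for $0\leq v\leq C$. For the third, $1/\cosh C\leq(1-tt')/(1+tt')$ gives $\phi(wC)\geq2wb/(1+b)\geq b\geq y/(1-y)$.

Since $k-1=\tau+ky$, the first property and concavity yield
\begin{equation}
\label{eq-gap}
\ee^g-(1-A)(1+kg)\geq\left(A-\tau g+\frac{g^2}2\right)+kg(A-y)\geq2y\phi'(g+2y)+kg(A-y).
\end{equation}
It suffices to show that the right side is non-negative. This is clear if $A\geq y$. Otherwise write $A=qy$ with $q<1$. From $A\geq\phi(2y)\geq2y(\tau-y)$ we get $q\geq\tau\geq y$. By \eqref{eq-phi}, $\phi'(g+2y)\geq\tau(1-q+qy)$. The right side of \eqref{eq-gap} is therefore at least
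\begin{equation*}
y\left[2\tau qy-(k-1-2\tau)(1-q)\right].
\end{equation*}
Finally,
\begin{equation*}
k-1-2\tau=\frac{y-\tau+2\tau y}{1-y}\leq\frac{y(2\tau-1)}{1-y}\leq\frac{y\tau^2}{1-q},
\end{equation*}
and $\tau^2\leq2\tau q$.
\end{proof}

The last lemma compares the two ways of coupling the pair under an exponential weight. Put $\alpha=1/(1+\theta t)$ and $\beta=t/(t+\theta)$, and define $\alpha'$ and $\beta'$ in the same way from $t'$. Note that $t\alpha\leq\beta\leq\alpha$.

\begin{lemma}
\label{lemma-ratio}
If $\log\varphi$ is a $(c,c')$-Lipschitz function on $\{-1,1\}^2$ and $s,s'\in\{-1,1\}$, then
\begin{equation*}
\sum_{x,x'}\varphi(x,x')(1+\theta xx')\geq\sum_{x,x'}\varphi(x,x')(1+\theta sx)(1+\theta s'x')(\alpha\alpha'+\beta\beta'\theta xx').
\end{equation*}
\end{lemma}
\begin{proof}
For $|z|\leq t$ and $|v|\leq\theta$ we claim that
\begin{equation}
\label{eq-onespin}
\sum_x(1+zx)(1+vx)\geq\sum_x(1+zx)(1+\theta sx)(\alpha+\beta vx).
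\end{equation}
We may take $s=1$. Half the difference of the two sides is $1+vz-\alpha(1+\theta z)-\beta v(z+\theta)$. It vanishes at $z=t$, and its slope in $z$ is $\theta[v/(t+\theta)-1/(1+\theta t)]\leq0$. This proves the claim.

For fixed $x'$, the function $\varphi(\cdot,x')$ is a positive multiple of some $1+zx$ with $|z|\leq t$. Applying \eqref{eq-onespin} with $v=\theta x'$ replaces $1+\theta xx'$ by $\alpha(1+\theta sx)(1+\theta xx'\beta/\alpha)$. The same step in the variable $x'$, with $v=\theta x\beta/\alpha$, completes the proof.
\end{proof}

\section{Proof in the Lipschitz case}
We prove Theorem~\ref{thm-comparison} by induction on $n$, the case $n=0$ being trivial. By continuity we may assume that all $c_i$ are positive.

Add a vertex $0$ with $\sigma_0=1$, and write $\eta_e=\sigma_i\sigma_j$ for each pair $e=\{i,j\}\subset\{0,\ldots,n\}$. The ferromagnets are the probability measures proportional to $\prod_e(1+\theta_e\eta_e)$ with $\theta_e\in[0,1)$. In this section we also admit $\theta_e=1$, which makes the family compact. We call $e$ a \emph{bond} if $\theta_e>0$. The function $K=F+L$ is increasing, and \eqref{eq-comparison} asserts that
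\begin{equation*}
\Omega(\nu):=\log\nu(\ee^F)-\log\nu(\ee^{-L})-\nu(K)\leq0
\end{equation*}
for every ferromagnet $\nu$.

Assume that this holds for fewer than $n$ spins, and that it fails for some $F$ and $c$ on $n$ spins. \emph{From now on $\mu$ is a maximiser of $\Omega$ with the least possible number of bonds.} In particular, $\Omega(\mu)>0$.

If a ferromagnet $\nu$ has $\theta_{\{i,j\}}=1$, then $\sigma_i=\sigma_j$ almost surely. For $i,j\neq0$ the two spins merge into one of weight $c_i+c_j$, and for $j=0$ the spin $\sigma_i$ is frozen. In both cases $\Omega(\nu)\leq0$ by induction. Hence all parameters $\theta_e$ of $\mu$ are less than one.

We compare another measure $\nu$ with $\mu$ through
\begin{equation*}
R(\nu)=\frac{\nu(\ee^F)}{\mu(\ee^F)},\qquad r(\nu)=\frac{\nu(\ee^{-L})}{\mu(\ee^{-L})},\qquad G(\nu)=\nu(K)-\mu(K).
\end{equation*}
Then $\Omega(\nu)-\Omega(\mu)=\log(R/r)-G$. The combination $R-r-G$ equals $\nu(\Phi)$, where
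\begin{equation*}
\Phi=\frac{\ee^F}{\mu(\ee^F)}-\frac{\ee^{-L}}{\mu(\ee^{-L})}-K+\mu(K),\qquad\mu(\Phi)=0.
\end{equation*}
The choice of $\mu$ has the following consequence.
\begin{itemize}
\item[$(\ast)$] If $\nu$ is a ferromagnet with $G(\nu)=0$, then $\nu(\Phi)\leq0$. The inequality is strict if $\nu$ has fewer bonds than $\mu$ or has a parameter equal to one.
\end{itemize}

For $z\in[-\theta_e,1]$, the probability measure proportional to $(1+z\eta_e)\mu$ is the ferromagnet in which $\theta_e$ is replaced by $(\theta_e+z)/(1+\theta_ez)$. We write $\mu^e$ for the measure obtained by deleting the bond $e$, which corresponds to $z=-\theta_e$, and $\mu^{ee'}$ for the measure obtained by deleting two bonds. Finally, we put $\gamma_e=\Cov_\mu(K,\eta_e)$.

\begin{lemma}
\label{lemma-onebond}
Every pair $e$ satisfies $\mu(\Phi\eta_e)\leq0$. If $e$ is a bond, then
\begin{enumerate}
\item $\mu(\Phi\eta_e)=0$ and $\gamma_e\neq0$;
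\item at $\nu=\mu^e$, the number $G$ has the sign of $-\gamma_e$, and
\begin{equation}
\label{eq-stationary}
R=r+G,\qquad G\,(R+r-2)\geq0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The derivative of $\Omega$ along the above family at $z=0$ equals $\mu(\Phi\eta_e)$. It is non-positive, and it vanishes if $e$ is a bond, since $z$ may then take both signs. If a bond had $\gamma_e=0$, the measure $\nu$ with $z=1$ would satisfy $G(\nu)=\nu(\Phi)=0$, contrary to $(\ast)$.

Taking $z=-\theta_e$ gives the sign of $G$ and the identity $R=r+G$. For small $\varepsilon$ of either sign, $(1-\varepsilon)\mu+\varepsilon\mu^e$ belongs to the same family. Hence
\begin{equation*}
\log[1+\varepsilon(R-1)]-\log[1+\varepsilon(r-1)]-\varepsilon G
\end{equation*}
has a local maximum at $\varepsilon=0$. This gives $(R-1)^2\geq(r-1)^2$, which is the inequality in \eqref{eq-stationary}.
\end{proof}

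We call a bond \emph{positive} or \emph{negative} according to the sign of $\gamma_e$. The next lemma is the localisation step.

\begin{lemma}
\label{lemma-twobonds}
Let $e$ and $e'$ be distinct bonds of the same sign. Then $e$ and $e'$ have no vertex in common, $\mu^{ee'}(\Phi)>0$, and $G(\mu^{ee'})$ is non-zero and has the sign of $-\gamma_e$.
\end{lemma}
\begin{proof}
For $(z,z')$ in the rectangle $[-\theta_e,1]\times[-\theta_{e'},1]$, let $\nu$ be the ferromagnet proportional to $(1+z\eta_e)(1+z'\eta_{e'})\mu$. Put $B=\mu(\Phi\eta_e\eta_{e'})$. By Lemma~\ref{lemma-onebond}, the numbers $\nu(\Phi)$ and $G(\nu)$ are positive multiples of
\begin{equation*}
Bzz'\qquad\text{and}\qquad\gamma_ez+\gamma_{e'}z'+\Cov_\mu(K,\eta_e\eta_{e'})zz',
\end{equation*}
respectively. As $\gamma_e\gamma_{e'}>0$, there are points near the origin with $G=0$ and $zz'<0$. Thus $B\geq0$ by $(\ast)$. Moreover, $G$ has opposite signs at $(-\theta_e,0)$ and $(1,0)$, so it vanishes somewhere on the boundary of the rectangle. There the inequality in $(\ast)$ is strict. Hence $B>0$, and in particular $\mu^{ee'}(\Phi)>0$.

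If $e=\{i,j\}$ and $e'=\{i,l\}$, then $\eta_e\eta_{e'}=\eta_{\{j,l\}}$ and Lemma~\ref{lemma-onebond} gives $B\leq0$. So the two bonds are disjoint.

On the segment $z=-\theta_e$, $-\theta_{e'}\leq z'\leq0$, the measure $\nu$ has fewer bonds than $\mu$ and satisfies $\nu(\Phi)\geq0$. By $(\ast)$, $G$ has no zero on this segment, which joins $\mu^e$ to $\mu^{ee'}$.
\end{proof}

Every vertex therefore meets at most one positive and at most one negative bond. The remaining possibilities are excluded in Propositions~\ref{prop-field}, \ref{prop-leaf} and \ref{prop-cycle}.

\begin{proposition}
\label{prop-field}
No bond of $\mu$ contains the vertex $0$.
\end{proposition}
\begin{proof}
Since $K$ is increasing, the FKG inequality shows that every bond $e=\{0,i\}$ is positive. Suppose that there is such a bond. By Lemma~\ref{lemma-twobonds} it is the only one, so $\mu^e$ has zero field and $\mu=(1+\theta_e\sigma_i)\mu^e$. Let $m_F$ and $m_L$ be the means of $\sigma_i$ under the probability measures proportional to $\ee^F\mu^e$ and $\ee^L\mu^e$. The function $\ee^{F-L}$ is decreasing, so $m_F\leq m_L$ by the FKG inequality for the second measure. At $\nu=\mu^e$ we obtain
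\begin{equation*}
\frac1R+\frac1r=(1+\theta_em_F)+(1-\theta_em_L)\leq2.
\end{equation*}
On the other hand $G<0$, so \eqref{eq-stationary} gives $R\neq r$ and $R+r\leq2$. This implies $1/R+1/r>2$, a contradiction.
\end{proof}

Let $\nu$ be obtained from $\mu$ by deleting some bonds. Both measures have zero field, so $G(\nu)=\nu(F)-\mu(F)$. Expanding $\cosh L$ and applying Griffiths' inequalities, we also find that
\begin{equation}
\label{eq-r}
r(\nu)\leq1.
\end{equation}
Suppose in addition that no bond of $\nu$ joins a non-empty set $I\subset\{1,\ldots,n\}$ to its complement. Put
\begin{equation*}
f=\nu(F\mid\sigma_I),\qquad D=\log\nu\left(\ee^{\sum_{i\in I}c_i\sigma_i}\right)-\log\nu\left(\ee^{f-\nu(f)}\right).
\end{equation*}
Applying the induction hypothesis to the spins outside $I$, for each value of $\sigma_I$, shows that $\Omega(\nu)\leq-D$. Since $\Omega(\mu)>0$, we conclude that
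\begin{equation}
\label{eq-cut}
R(\nu)<r(\nu)\,\ee^{G(\nu)-D}.
\end{equation}

\begin{proposition}
\label{prop-leaf}
Every vertex $u\in\{1,\ldots,n\}$ meets exactly two bonds of $\mu$.
\end{proposition}
\begin{proof}
Suppose that $u$ meets at most one bond. Let $\nu$ be obtained by deleting that bond, if there is one, and take $I=\{u\}$. Write $c=c_u$, $t=\tanh c$ and $F=F_0+A\sigma_u$, where $F_0$ and $A$ do not depend on $\sigma_u$ and $|A|\leq c$. With $a=\nu(A)$ we have
\begin{equation*}
D=\log\cosh c-\log\cosh a\geq0.
\end{equation*}
If $u$ meets no bond, then $\nu=\mu$ and \eqref{eq-cut} reads $1<\ee^{-D}$, which is false.

Otherwise let $e=\{u,v\}$ be the bond. Then $\mu=(1+\theta_e\sigma_u\sigma_v)\nu$ and $G=-\theta_e\nu(A\sigma_v)$. Put $g=|G|$. As $\nu(\sigma_v)=0$, we have $|\nu(A\sigma_v)|=|\nu((c\pm A)\sigma_v)|\leq c\pm a$ for both signs. Thus $g\leq c-|a|$, and
\begin{equation}
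\label{eq-leafD}
D\geq\log\cosh c-\log\cosh(c-g).
\end{equation}

If $G=g$, then \eqref{eq-leafD} gives $D\geq\log\cosh g$. By \eqref{eq-stationary} and \eqref{eq-r},
\begin{equation*}
\ee^{g-D}\leq1+\tanh g\leq1+g/r=R/r,
\end{equation*}
contrary to \eqref{eq-cut}.

Now let $G=-g$. Under the probability measure proportional to $\ee^F\nu$, the conditional mean of $\sigma_u$ given the other spins is $\tanh A$. Hence $1/R\leq1+t$. From \eqref{eq-leafD} we also have $D\geq tg-g^2/2$, and so
\begin{equation*}
\ee^{g+D}\geq1+g+D+g^2/2\geq1+(1+t)g\geq1+g/R=r/R.
\end{equation*}
This again contradicts \eqref{eq-cut}.
\end{proof}

\begin{proposition}
\label{prop-cycle}
The bonds of $\mu$ contain no cycle.
\end{proposition}
\begin{proof}
By Lemma~\ref{lemma-twobonds}, a cycle is a connected component along which the signs of the bonds alternate. In particular its length is at least four. Let $e_0=\{u,u'\}$ be a bond of the cycle whose parameter $\theta=\theta_{e_0}$ is largest, and let $e=\{v,u\}$ and $e'=\{u',v'\}$ be its neighbours. These two have the same sign, and $e_0$ has the opposite one. We write $R,r,G$ for the values at $\mu^{ee'}$ and $R_0,r_0,G_0$ for those at $\mu^{e_0}$. By Lemmas~\ref{lemma-onebond} and~\ref{lemma-twobonds},
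\begin{equation}
\label{eq-cycle}
R>r+G,\qquad GG_0<0.
\end{equation}

We place ourselves in the setting of Section~\ref{sec-two}, with $c=c_u$ and $c'=c_{u'}$. The spins outside $I=\{u,u'\}$ have the same law under $\mu^{ee'}$ and $\mu^{e_0}$. Let $\xi$ consist of these spins and of two further independent signs $\varepsilon$ and $\varepsilon'$ with means $\theta_e/\theta$ and $\theta_{e'}/\theta$. Put $S=\varepsilon\sigma_v$ and $S'=\varepsilon'\sigma_{v'}$. When the two auxiliary signs are discarded, $(X,X',\xi)$ has the law $\mu^{ee'}$ and $(Y,Y',\xi)$ has the law $\mu^{e_0}$. Hence $\delta=G-G_0$, and \eqref{eq-cut} holds at $\mu^{ee'}$ with the number $D$ from \eqref{eq-Ddelta}. Put $g=|G|$.

\emph{First case: $G=g>0>G_0$.} Here $g\leq\delta$. By Lemma~\ref{lemma-first}, \eqref{eq-r} and \eqref{eq-cycle},
\begin{equation*}
\ee^{g-D}\leq1+g\leq1+g/r<R/r,
\end{equation*}
contrary to \eqref{eq-cut}.

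\emph{Second case: $G=-g<0<G_0$.} Let $\varrho=\mu^{e_0}(\eta_{e_0})=\theta^2\E SS'\in[0,1]$, so that
\begin{equation*}
\mu=\frac{1+\theta\eta_{e_0}}{1+\theta\varrho}\,\mu^{e_0},\qquad\text{and put}\qquad y=\frac{b(1-\varrho)}{1+b}.
\end{equation*}
We first bound $G_0$ from below. Consider the mean of $\eta_{e_0}$ under the probability measure proportional to $\ee^L\mu^{e_0}$. By Griffiths' inequalities it does not increase when the fields outside $I$ are removed, so it is at least $(\varrho+tt')/(1+\varrho tt')$. It follows that
\begin{equation*}
1-r_0\geq1-\frac{(1+\theta\varrho)(1+\varrho tt')}{1+\varrho tt'+\theta(\varrho+tt')}=\frac{b(1-\varrho^2)}{1+b+\varrho(\theta+tt')}\geq y,
\end{equation*}
where we used $\theta+tt'\leq1+b$. Since $G_0>0$, \eqref{eq-stationary} gives $R_0\geq2-r_0$. Therefore
\begin{equation}
\label{eq-inner}
R_0\geq1,\qquad G_0=R_0-r_0\geq2y,\qquad|\delta|=g+G_0\geq g+2y.
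\end{equation}

Next we bound $R$ from below. Apply Lemma~\ref{lemma-ratio} with $\varphi=\ee^{F(\cdot,\cdot,\xi)}$, $s=S$ and $s'=S'$, and average over $\xi$. This gives
\begin{equation*}
\mu^{ee'}(\ee^F)\geq(\alpha\alpha'-\beta\beta')\,\mu^{e_0}(\ee^F)+\beta\beta'(1+\theta\varrho)\,\mu(\ee^F).
\end{equation*}
Using $R_0\geq1$ and $tt'\alpha\alpha'\leq\beta\beta'\leq\alpha\alpha'$, we obtain
\begin{equation*}
R\geq\alpha\alpha'+\beta\beta'\theta\varrho\geq\frac{1+b\varrho}{(1+\theta t)(1+\theta t')}\geq\frac{1+b\varrho}{(1+b)(1+\tau)}=\frac{1-y}{1+\tau}.
\end{equation*}
By \eqref{eq-inner}, Lemma~\ref{lemma-second} applies. Together with \eqref{eq-cycle} it yields
\begin{equation*}
\ee^{g+D}\geq1+g/R>r/R,
\end{equation*}
which contradicts \eqref{eq-cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-comparison}]
By Propositions~\ref{prop-field} and~\ref{prop-leaf}, the bonds of $\mu$ form a $2$-regular graph on $\{1,\ldots,n\}$. Such a graph contains a cycle, which Proposition~\ref{prop-cycle} forbids. Hence there is no counterexample on $n$ spins, and the induction is complete.
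\end{proof}

\end{document}
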